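# Learning Multiclass AUC with Any Number of Classes: Characterization and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area under the ROC curve (AUC) is extended to many classes by averaging binary AUCs, as in the M metric. Existing guarantees for such metrics rest on uniform convergence and give only sufficient conditions. We determine which classes of scoring functions can be learned agnostically with a sample size independent of the number of classes. The following are equivalent: (i) the M metric and its binary components are learnable; (ii) all weighted multiclass AUCs are learnable; (iii) the class cannot fit randomly assigned labels; (iv) three combinatorial dimensions are finite. Two of these are VC dimensions, and the third is a new *matching dimension*. One algorithm learns every learnable class, whereas empirical risk minimization can fail. Every learnable class has a polynomial rate. For matching dimension $q$ the worst-case rate is $n^{-\Theta(1/q)}$, in contrast with the $n^{-1/2}$ rate of classification.

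**Index Terms.** AUC Optimization, Multiclass Learning, Learnability.

## 1 Introduction

AUC records how often a scoring function places a relevant instance above an irrelevant one. It is a standard criterion when labels are skewed or when the order of predictions matters. Its best-known multiclass form is the M metric of Hand and Till [2], which averages over ordered pairs of classes. Yang et al. [1] built an empirical risk minimization (ERM) framework for this metric and proved generalization bounds for several model families.

Those bounds leave a more basic question: *which model classes can be learned under multiclass AUC?* It matters most in species recognition, retrieval and recommendation, where classes may outnumber training examples. For accuracy, the corresponding question was open for decades before the DS dimension was shown to answer it [10], [11]. We know of no answer for multiclass AUC. There are three difficulties: **(a)** ERM can fail on a learnable class, so sharper uniform convergence bounds cannot settle the matter; **(b)** the dimensions known from classification and from product spaces give the wrong answer; **(c)** the usual $n^{-1/2}$ rate turns out to be unattainable in general.

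For **(a)**, Sec. 4 gives a learner whose error is controlled by how well the class fits random labels, together with a converse. For **(b)**, Sec. 5 shows that a class which fits random labels must contain one of three finite patterns. For **(c)**, Sec. 6 proves lower bounds through the Zarankiewicz problem.

The contributions are as follows.

- **Characterization.** We give necessary and sufficient conditions for learnability, with no assumption on the distribution or the number of classes.
- **Universal algorithm.** A single improper learner succeeds on every learnable class. It accesses the class only by maximizing weighted empirical AUCs.
- **Rates.** We determine the worst-case exponent of the learning rate up to a universal factor. The proof also yields a Sauer-type lemma for permutations.

## 2 Related Work

**Generalization of AUC Optimization.** Binary AUC was analyzed in [3], [5], and Agarwal and Roth [4] studied its learnability. Uniform convergence bounds are known for the M metric [1], for macro-AUC [6], and for supervised contrastive losses with many classes [7]. Alon et al. [8] treat arbitrary distributions on triples, where VC and Natarajan dimensions apply. In AUC the negative instance is independent of the positive pair, and this changes which classes are learnable.

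**Characterizations of Learnability.** The DS dimension characterizes multiclass accuracy [10], [11], and the optimal sample complexity is now known [12]. Improper learners are needed there too [10]. Multilabel ranking over a fixed finite label set is characterized in [9]. Closest to this paper is the theory of learning under product distributions [13]–[15], which is governed by the VC dimensions of one-variable slices. Our first two dimensions, and Lemma 7, are of that kind. They do not suffice here, because a positive instance is correlated with its label.

**Origins of the Techniques.** Fitting random labels is a familiar diagnostic [16], and learning has been linked to refutation in [17], [18]. Our learner uses random playout [19], [20], with a coupling related to those of smoothed online learning [21], [22]. The combinatorial argument combines the information-theoretic de Finetti method [23], [24], the counting argument of Kővári, Sós and Turán [25], and a second-moment estimate for a spread measure in the sense of [26].

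## 3 Learnability of Multiclass AUC: An Overview

### 3.1 Preliminary

**Basic Notations.** The point set $\mathcal X$ and label set $\mathcal Y$ are countable, which avoids measurability questions. A *cell* is a pair $z=(y,x)$. A *scorer* is a function $f:\mathcal Y\times\mathcal X\to\mathbb R$, and $\mathcal F$ is a nonempty class of scorers. Let $\chi_f(y,x,x')$ equal $1$, $\frac12$ or $0$ according as $f(y,x)$ is greater than, equal to or less than $f(y,x')$. The *rank* of a cell with respect to a distribution $\mu$ on $\mathcal X$ is
$$u_f(y,x)=\mathbb E_{x'\sim\mu}\,\chi_f(y,x,x').$$
The letters $c,C$ denote positive universal constants that may change between occurrences. Logarithms are natural.

**Settings.** Given $K\ge2$ labels with class-conditional distributions $P_i$, put
$$\mathrm{AUC}_{i|j}(f)=\mathbb E_{x\sim P_i,\,x'\sim P_j}\,\chi_f(i,x,x'),\qquad M(f)=\frac{1}{K(K-1)}\sum_{i\ne j}\mathrm{AUC}_{i|j}(f).$$
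More generally, a *task* consists of a distribution $D$ on cells and a distribution $\mu$ of negative points. Its AUC is $A(f)=\mathbb E_{z\sim D}\,u_f(z)$.

If $D$ draws label $i$ with probability $w_i$ and then a point from $P_i$, and $\mu=\sum_jp_jP_j$, then $A=\sum_{i,j}w_ip_j\mathrm{AUC}_{i|j}$. The one-vs-all AUC of [1] is an affine function of $A$ when $w_i\propto1/(1-p_i)$. For uniform $w$ and $p$,
$$M(f)-\tfrac12=\tfrac{K}{K-1}\big(A(f)-\tfrac12\big).\tag{1}$$

**Minimax Risks.** A learner knows $\mathcal F$, may randomize, and may output any scorer $g$. Given $n$ independent triples $(y,x,x')\sim D\otimes\mu$, define
$$\Delta_n=\inf_{\text{learner}}\ \sup_{D,\mu}\ \mathbb E\Big[\sup_{f\in\mathcal F}A(f)-A(g)\Big].$$
Let $\Delta_n^{\rm bin}$ be the same quantity for tasks in which $D$ uses a single label. These are the ordinary binary AUC problems.

Let $\Delta_n^{M}$ be the minimax excess risk for $M$. Here the learner is told the $K$ labels and receives $n$ examples with uniformly random labels. The worst case is taken over all $K$, all label sets and all $P_i$. Two labeled examples supply one triple, so (1) gives
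$$\Delta^{\rm bin}_n\le\Delta_n,\qquad \Delta^M_{2n}\le2\Delta_n.\tag{2}$$

### 3.2 Motivation

We first show that the ERM approach cannot characterize learnability.

**Proposition 1 (Failure of Proper Learning).** *There is a class with $\Delta_n\to0$ such that, for every $n$, every learner whose output lies in the class has expected excess M-risk at least $1/10$ on some problem.*

The proof is in Appendix D. It uses the following family, which also explains difficulty **(b)**.

**Example 1.** Let $G\subseteq\mathcal Y\times\mathcal X$ be a bipartite graph, and let $\mathcal F_G$ consist of the indicator functions of all matchings in $G$. Such a scorer memorizes at most one point per label. Theorem 1 below has two consequences for this family.

- If $G$ is complete and both sides are infinite, $\mathcal F_G$ is not learnable. Yet all one-variable slices of its comparisons have bounded VC dimension.
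- If each point $x$ has two private labels $a_x,b_x$ as its only neighbors, $\mathcal F_G$ is learnable. Yet it contains the indicators of all classifiers with $h(x)\in\{a_x,b_x\}$, whose DS dimension is infinite when $\mathcal X$ is.

### 3.3 Objective and the Roadmap

We describe learnability in two ways, one statistical and one combinatorial.

**Definition 1 (Shuffle Complexity).**
$$\mathfrak S_n=\sup_{\nu,\mu}\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{t=1}^n\Big(u_f(z_t)-\frac12\Big),$$
where $z_1,\dots,z_n$ are independent draws from $\nu\otimes\mu$ and ranks are taken with respect to $\mu$.

This is the training AUC above chance that the class can reach when labels are independent of points.

**Definition 2 (Three Dimensions).** Each dimension is the supremum of the sizes of the following configurations.

- *Point dimension* $d_{\rm pt}$: a label $y$ and $d$ points, such that each subset of the points is scored strictly above its complement by some $f(y,\cdot)$ with $f\in\mathcal F$.
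- *Label dimension* $d_{\rm lab}$: two points $x,x'$ and $d$ labels, such that the labels are shattered by the sets $\{y:f(y,x)>f(y,x')\}$, $f\in\mathcal F$.
- *Matching dimension* $d_{\rm mat}$: distinct labels $y_1,\dots,y_d$ and distinct points $x_1,\dots,x_d$, such that for each permutation $\pi$ some $f\in\mathcal F$ satisfies
$$f(y_i,x_{\pi(i)})>f(y_i,x_j)\quad\text{for all } i \text{ and all } j\neq\pi(i).$$

Each property passes to smaller configurations, and $d_{\rm pt},d_{\rm mat}\ge1$.

**Theorem 1 (Characterization).** *For every class $\mathcal F$, the following are equivalent.*

*(a) $\Delta^M_n\to0$ and $\Delta^{\rm bin}_n\to0$.*

*(b) $\Delta_n\to0$.*

*(c) $\mathfrak S_n\to0$.*

*(d) $d_{\rm pt}$, $d_{\rm lab}$ and $d_{\rm mat}$ are finite.*

*If $d_{\rm pt}<\infty$, each of these is equivalent to $\Delta_n^M\to0$ alone.*

**Remark 1.** The binary requirement in (a) excludes cancellation. If all scorers ignore the label, then $M\equiv\frac12$, however rich the class is. We do not classify the classes for which $M$ is learnable while its binary components are not.

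**Roadmap.** Sec. 4 proves (b)⇔(c), Sec. 5 proves (d)⇒(c), and Sec. 6 proves (a)⇒(d). The implication (b)⇒(a) is (2).

## 4 Shuffle Complexity and a Universal Learner

Shuffle complexity determines the minimax risk up to a polynomial, for each class and each sample size. The proof is in Appendix B.

**Theorem 2 (Two-Sided Bound).** *For every $\mathcal F$ and every $n\ge1$,*
$$\tfrac12\,\mathfrak S_n^2\ \le\ \Delta_n\ \le\ C\sqrt{\mathfrak S_n}.$$

To describe the learner, let $J=\lceil n^{1/3}\rceil$ and $\Lambda=\{0,1/J,\dots,1\}$. For a distribution $q$ and a total order $\sigma$ on $\Lambda$, write
$$\mathrm{rk}^q_\sigma(l)=q\{l':l'<_\sigma l\}+\tfrac12q(l).$$

**Algorithm 1.** The input is $3n$ triples, split into three equal batches, and a parameter $\alpha\in(0,1]$.

1. Let $z_1,\dots,z_n$ be the positive cells of batch 1. Let $v_f$ be the rank with respect to the empirical distribution of its negatives.
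2. In batch 2, pair each label with its negative point. This gives *decoy* cells $\tilde z_1,\dots,\tilde z_n$.
3. Draw $\tau$ uniformly from $\{1,\dots,n\}$ and set
$$R(f)=\sum_{s<\tau}v_f(z_s)+\frac1\alpha\sum_{s>\tau}\Big(v_f(\tilde z_s)-\frac12\Big),\qquad R^*=\sup_fR(f).$$
4. Put $\varphi(z)=\sup_f[R(f)+v_f(z)]-R^*\in[0,1]$. Round it down to $\ell(z)\in\Lambda$.
5. For each label $y$, let $\hat q_y$ be the empirical law of $\ell(y,\cdot)$ on the negatives of batch 3. Draw an order $\sigma_y$ from a distribution that maximizes $\min_{l\in\Lambda}\big(\mathbb E_\sigma\,\mathrm{rk}^{\hat q_y}_{\sigma}(l)-l\big)$.
6. Output as $g(y,x)$ the position of $\ell(y,x)$ in $\sigma_y$.

The value $\varphi(z)$ measures how much the cell $z$ improves the best fit to real data and decoys together. The analysis rests on a dichotomy. If the positives of a label occupy a region of small $\mu$-mass, it is enough to place that region on top, however complex the class is inside it. If they occupy a large region, the decoys can imitate them.

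## 5 Combinatorial Analysis of the Shuffle Complexity

### 5.1 A Grid Theorem

Labels $y_1,\dots,y_k$ and points $x_1,\dots,x_k$, with repetitions allowed, form a *grid*. Its $k!$ *transversals* are the tuples $((y_i,x_{\pi(i)}))_{i\le k}$. The next theorem finds a grid all of whose transversals have a prescribed property. The proofs for this section are in Appendix C.

**Theorem 3 (Grid Theorem).** *Let $\Pi=\nu\otimes\mu$, $k\ge2$, $L\ge1$, and*
$$m=\lceil32k^2k!\,e^{22kL}\rceil,\qquad N\ge1024m^2L.$$
*Let $H$ be a random variable with finitely many values. For each value $h$, fix a coloring of the cells with at most $e^L$ colors. Fix also a family of tuples of cells, called $h$-good, that is closed under reordering and taking subtuples. Suppose the cells $V=(V_1,\dots,V_N)$ are exchangeable given $H$, and*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V\mid H)\,\|\,\Pi^N\big)\le NL,\qquad \mathbb P\big[(V_1,\dots,V_m)\text{ is }H\text{-good}\big]\ge\tfrac{15}{16}.$$
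*Then for some $h$ there is a $k\times k$ grid that is monochromatic in the coloring for $h$ and whose transversals are all $h$-good.*

One consequence is purely combinatorial.

**Corollary 1 (A Sauer Lemma for Permutations).** *Let $k\ge2$ and let $\mathcal P$ be a family of permutations of $\{1,\dots,n\}$. Suppose there are no $k$-sets $U,W$ such that every bijection $U\to W$ extends to a member of $\mathcal P$. Then*
$$|\mathcal P|\le\big(ek\,n^{1-c/k}\big)^n.$$

### 5.2 Upper Bounds from the Three Dimensions

**Theorem 4 (Polynomial Rates).** *Suppose $d_{\rm pt},d_{\rm lab}\le d$ and $d_{\rm mat}<k$. For $\gamma\in(0,\frac12]$, we have $\mathfrak S_n\le4\gamma$ whenever $n\ge d^3(k/\gamma)^{Ck}$. Consequently,*
$$\Delta_n\le C\sqrt k\,(d^3/n)^{c/k}.$$

The two VC dimensions provide a finite net for the class. A scorer can still beat its net representative on random labels by lifting a sparse set of exceptional cells. Theorem 3 shows that if this happens often, the exceptional cells realize every matching of some grid.

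## 6 Lower Bounds and the Range of Rates

### 6.1 Lower Bounds

Each dimension is an obstruction, and the dependence of the exponent on $k$ in Theorem 4 is necessary. The proof is in Appendix D.

**Theorem 5 (Lower Bounds).**

*(a) $\Delta_n^{\rm bin}\ge c$ whenever $2\le n\le d_{\rm pt}$.*

*(b) $\Delta^M_n\ge\frac18-\frac nK$ for every even $K$ with $2\le K\le d_{\rm lab}$.*

*(c) $\Delta^M_n\ge\frac12-\frac{n+1}K$ for every integer $K$ with $2\le K\le d_{\rm mat}$.*

*(d) For every integer $q\ge1$ there is a class with $d_{\rm pt}\le2$, $d_{\rm lab}\le1$ and $d_{\rm mat}\le q$ such that, for all $n$,*
$$\Delta_n^M\ge\tfrac1{16}(16n)^{-2/q}.$$

### 6.2 Summary

Parts (a)–(c) give the implication (a)⇒(d) of Theorem 1. Parts (b) and (c) involve only $M$, so they also give its last sentence. This completes the proof of Theorem 1.

Theorem 4 and Theorem 5(d) show that the worst-case rate at matching dimension $q$ is $n^{-\Theta(1/q)}$, both for general tasks and for the M metric. Thus $\Delta_n$ either stays bounded away from zero or decays polynomially, and the exponent can be arbitrarily small.

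**Remark 2 (Imbalanced Data).** Suppose $N$ examples are drawn with a known skewed prior $p$. Choose $p_*>0$ so that at most $\theta K$ classes have $p_i<p_*$ and $K'\ge2$ classes remain. Discard the rare classes, and keep an example of a remaining class $i$ with probability $p_*/p_i$. The kept examples have uniform labels, and the discarded classes meet at most a $2\theta$ fraction of the class pairs. The expected excess M-risk can therefore be made at most
$$C\sqrt{\mathfrak S_n}+2\theta+\mathbb P\big[\mathrm{Bin}(N,K'p_*)<2n\big].$$
So imbalance enters only through a quantile of the class frequencies.

## 7 Conclusion

A class of scorers is learnable for all weighted multiclass AUCs exactly when it cannot fit random labels, and this happens exactly when three dimensions are finite. The matching dimension governs the worst-case exponent of the rate.

The bounds are tight only up to polynomial factors. Where uniform convergence holds, ERM may have a better guarantee than the one proved for Algorithm 1. The exact constant in the exponent, and the optimal dependence on $d_{\rm pt}$ and $d_{\rm lab}$, remain open.

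## Appendix A: Preliminary for the Analyses

**Lemma 1 (Rank Inequality).** *Let $\lambda\le\mu$ be a nonnegative measure of mass $s>0$. For every scorer $f$ and label $y$,*
$$\frac1s\int u_f(y,x)\,d\lambda(x)\le1-\frac s2.$$
*Equality holds if $\lambda$ is the restriction of $\mu$ to an upper level set of $f(y,\cdot)$. In particular, $\mathbb E_\mu u_f(y,\cdot)=\frac12$.*

*Proof.* Split the law of the negative point as $\lambda+(\mu-\lambda)$. Since $\chi_f(y,x,x')+\chi_f(y,x',x)=1$, the first part contributes $s^2/2$ to the integral. The second contributes at most $s(1-s)$, with equality for an upper level set. ∎

**Lemma 2 (VC Inequality [27, Sec. 8.3]).** *Let $\hat P$ be the empirical measure of $n$ independent draws from $P$. For a family $\mathcal C$ of sets with VC dimension at most $d$, where $d\ge1$,*
$$\mathbb E\sup_{B\in\mathcal C}|\hat P(B)-P(B)|\le C\sqrt{d/n}.$$

For fixed $y$, the strict and non-strict upper level sets of the functions $f(y,\cdot)$ have VC dimension at most $d_{\rm pt}$. In Algorithm 1, put $\kappa_y=\sup_{f,x}|v_f(y,x)-u_f(y,x)|$. Lemma 2 gives
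$$\kappa:=\sup_y\mathbb E\,\kappa_y\le C\min\big\{1,\sqrt{d_{\rm pt}/n}\big\}.\tag{3}$$

## Appendix B: Shuffle Complexity and Its Properties

**Restatement of Theorem 2.** $\frac12\mathfrak S_n^2\le\Delta_n\le C\sqrt{\mathfrak S_n}$.

### B.1 The Lower Bound

Fix $\Pi=\nu\otimes\mu$, and let $s\in[0,\frac12]$ be the expectation in Definition 1 for this pair. Draw hidden cells $z_1,\dots,z_n$ independently from $\Pi$. Consider the task with negatives $\mu$ and
$$D=(1-s)\Pi+\frac sn\sum_t\delta_{z_t}.$$
By Lemma 1, every scorer $g$ satisfies $A(g)-\frac12=\frac sn\sum_t(u_g(z_t)-\frac12)$. Hence $\mathbb E\sup_fA(f)=\frac12+s^2$.

Generate each training cell by first choosing its mixture component. In expectation, at most $sn$ hidden indices are used. Given these choices and the training sample, every unused $z_t$ still has law $\Pi$ and contributes zero in expectation. Every used index contributes at most $s/(2n)$. So any learner has $\mathbb EA(g)\le\frac12+s^2/2$, and $\Delta_n\ge s^2/2$.

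Now take the supremum over $\nu,\mu$. If $\nu$ is a point mass, the same argument gives $\Delta_n^{\rm bin}\ge s^2/2$. ∎

### B.2 Essential Lemmas

**Lemma 3.** *If $\chi_f$ is not the same function for all $f\in\mathcal F$, then $\mathfrak S_n\ge c\min\{1,\sqrt{d_{\rm pt}/n}\}$. A point mass $\nu$ witnesses this bound.*

*Proof.* A binomial variable with variance $\varsigma^2\ge\frac14$ has mean absolute deviation at least $c\varsigma$. This follows from Hölder's inequality, because its fourth central moment is at most $3\varsigma^4+\varsigma^2$.

Let $q=\min\{d_{\rm pt},n\}$, and let $n_x$ count the draws of $x$. We must show $\mathfrak S_n\ge c\sqrt{q/n}$.

Suppose $q=1$. Choose $y,x,x'$ on which two members of $\mathcal F$ have different comparisons. Take $\nu=\delta_y$ and $\mu$ uniform on $\{x,x'\}$. The average in Definition 1 equals $(\chi_f(y,x,x')-\frac12)(n_x-n_{x'})/(2n)$. Its expected maximum over the two scorers is at least $\mathbb E|n_x-n_{x'}|/(8n)\ge c/\sqrt n$.

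Suppose $q\ge2$. Take $\nu=\delta_y$ and $\mu$ uniform on $q$ points shattered for $y$. Fix a witness $f_B$ for each subset $B$, and use $B=\{x:n_x>n/q\}$. Given $B$, the counts are exchangeable within $B$ and within its complement. The mean ranks on these two sets are $1-\mu(B)/2$ and $(1-\mu(B))/2$. The expected average for $f_B$ is therefore
$$\frac12\,\mathbb E\sum_{x\in B}\Big(\frac{n_x}n-\frac1q\Big)=\frac14\sum_x\mathbb E\Big|\frac{n_x}n-\frac1q\Big|\ge c\sqrt{q/n}.\qquad∎$$

**Lemma 4 (Realizing Values as Ranks).** *Let $q$ be a distribution on $\Lambda$ and let $b\ge0$. Suppose that*
$$\mathbb E_q[\,l\mid l\in B\,]\le1-q(B)/2+b\quad\text{whenever }q(B)>0.$$
*Then some random order $\sigma$ satisfies $\mathbb E\,\mathrm{rk}^q_\sigma(l)\ge l-b$ for all $l\in\Lambda$.*

*Proof.* By the finite minimax theorem, it suffices to find, for each distribution $Q$ on $\Lambda$, an order with $\mathbb E_Q[\mathrm{rk}^q_\sigma(l)-l]\ge-b$.

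Place the levels with $q(l)=0$ on top. They have rank $1\ge l$. Order the others by increasing $Q(l)/q(l)$. On these levels, $Q(l)=\int_0^\infty q(l)\mathbf 1[l\in B_t]\,dt$, where
$$B_t=\{l:q(l)>0,\ Q(l)>tq(l)\}.$$
Each $B_t$ is an upper segment of the levels of positive mass, so its mean rank is $1-q(B_t)/2$ when it is nonempty. Thus $\sum_{l\in B_t}q(l)(\mathrm{rk}^q_\sigma(l)-l)\ge-b\,q(B_t)$. Integrating over $t$ finishes the proof. ∎

**Lemma 5 (One-Step Inequality).** *Fix batches 1 and 2 and the index $\tau$. Put*
$$\beta_y=\mathbb E_{\tilde x\sim\mu}\sup_f\Big[R(f)+\frac{v_f(y,\tilde x)-1/2}{\alpha}\Big]-R^*,\qquad b_y=\beta_y+\frac\alpha2+\frac{2\kappa_y}\alpha.$$
*Then $b_y\ge0$, and every $B\subseteq\mathcal X$ with $\mu(B)>0$ satisfies*
$$\mathbb E_\mu[\varphi(y,x)\mid x\in B]\le1-\mu(B)/2+b_y.$$

*Proof.* Suppress the argument $y$ of $v_f$ and $\varphi$. Define $\beta'$ like $\beta_y$, with $\frac12$ replaced by $\mathbb E_\mu v_f$. Jensen's inequality gives $\beta'\ge0$. Since $|\mathbb E_\mu v_f-\frac12|\le\kappa_y$, we also have $\beta'\le\beta_y+\kappa_y/\alpha$. Hence $b_y\ge\beta'+\kappa_y+\alpha/2\ge0$.

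If $\mu(B)<\alpha$, the claim follows from $\varphi\le1$ and $b_y\ge\alpha/2$.

Otherwise, let $\mu_B=\mu(\cdot\mid B)$ and write $\mu=\alpha\mu_B+(1-\alpha)\mu'$ for a distribution $\mu'$. Draw $x\sim\mu_B$. With probability $\alpha$ set $\tilde x=x$, and otherwise draw $\tilde x\sim\mu'$ independently. Then $\tilde x\sim\mu$, and for all $f$,
$$\mathbb E\big[\alpha^{-1}(v_f(\tilde x)-\mathbb E_\mu v_f)\,\big|\,x\big]=v_f(x)-\mathbb E_{\mu_B}v_f.$$
Jensen's inequality yields
$$\mathbb E_{x\sim\mu_B}\sup_f\big[R(f)+v_f(x)-\mathbb E_{\mu_B}v_f\big]-R^*\le\beta'.$$
By Lemma 1, $\mathbb E_{\mu_B}v_f\le1-\mu(B)/2+\kappa_y$ for every $f$. Therefore $\mathbb E_{\mu_B}\varphi\le1-\mu(B)/2+\kappa_y+\beta'$. ∎

### B.3 The Upper Bound

If all $\chi_f$ coincide, then $\Delta_n=0$. Assume they do not. Fix a task, and let $\nu$ be the label marginal of $D$. The decoys have law $\nu\otimes\mu$. The real cells, the decoys, and the negatives of batches 1 and 3 are mutually independent.

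Let $q_y$ be the law of $\ell(y,x)$ for $x\sim\mu$, and let $e_y=\mathrm{TV}(q_y,\hat q_y)$. Cauchy–Schwarz gives $\mathbb Ee_y\le\frac12\sqrt{(J+1)/n}$.

Since $\ell\le\varphi$, Lemma 5 shows that Lemma 4 applies to $q_y$ with $b=b_y$. Exchanging $q_y$ and $\hat q_y$ changes any rank by at most $e_y$. Also $u_g(y,x)=\mathrm{rk}^{q_y}_{\sigma_y}(\ell(y,x))$. The choice in step 5 therefore ensures, for every cell,
$$\mathbb E_{\sigma_y}u_g(y,x)\ge\varphi(y,x)-1/J-b_y-2e_y.$$
Average over the training data and an independent test cell $z=(y,x)\sim D$:
$$\mathbb EA(g)\ge\mathbb E[\varphi(z)-\beta_y]-\frac\alpha2-\frac{2\kappa}\alpha-3n^{-1/3}.\tag{4}$$

For $0\le t\le n$, define
$$W_t=\mathbb E\sup_f\Big[\sum_{s\le t}v_f(z_s)+\frac1\alpha\sum_{s>t}\Big(v_f(\tilde z_s)-\frac12\Big)\Big].$$
Given $\tau=t$, the function $R$ involves neither $z_t$ nor $\tilde z_t$. The test cell can play the role of $z_t$, and $(y,\tilde x)$ can play the role of $\tilde z_t$. So $\varphi(z)+R^*$ has conditional mean $W_t$, and $\beta_y+R^*$ has conditional mean $W_{t-1}$. Telescoping gives
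$$\mathbb E[\varphi(z)-\beta_y]=(W_n-W_0)/n.$$
Now $W_n\ge n\sup_fA(f)$, because $\mathbb Ev_f(z_s)=A(f)$. Replacing $v_f$ by $u_f$ shows $W_0\le n(\mathfrak S_n+\kappa)/\alpha$. With (4),
$$\Delta_{3n}\le\frac{\mathfrak S_n+3\kappa}\alpha+\frac\alpha2+3n^{-1/3}.$$
By (3) and Lemma 3, both $\kappa$ and $n^{-1/2}$ are at most $C\mathfrak S_n$. Taking $\alpha=\sqrt{\mathfrak S_n}$ gives $\Delta_{3n}\le C\sqrt{\mathfrak S_n}$.

Finally, $n\mathfrak S_n$ is nondecreasing by Jensen's inequality. Hence $\mathfrak S_{\lfloor n/3\rfloor}\le5\mathfrak S_n$ for $n\ge3$, which gives the stated bound. For $n<3$ it follows from Lemma 3. ∎

## Appendix C: Combinatorial Analysis

### C.1 The Grid Theorem

**Lemma 6 (Spread Grids).** *Let $k\ge2$ and $\Pi=\nu\otimes\mu$. Let $\Gamma$ be a set of cells with $\Pi(\Gamma)\ge\alpha>0$, and let $r$ be a distribution with $r\ge\Pi/2$ on $\Gamma$. Fix a family of "bad" $k$-tuples that is invariant under reordering. Suppose every $k\times k$ grid inside $\Gamma$ has a bad transversal. If $m\ge32k^2k!\,\alpha^{-2k}$, then $m$ independent draws from $r$ contain a bad subtuple with probability at least $2/3$.*

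*Proof.* For $\vec y=(y_1,\dots,y_k)$, let $W(\vec y)=\{x:(y_i,x)\in\Gamma\text{ for all }i\}$. By Jensen's inequality,
$$\mathbb E_{\nu^k}\,\mu(W)=\mathbb E_{x\sim\mu}\big[\nu\{y:(y,x)\in\Gamma\}^k\big]\ge\alpha^k.$$
So the event $\mu(W)\ge\alpha^k/2$ has probability at least $\alpha^k/2$. Draw $\vec y$ from $\nu^k$ conditioned on this event. Then draw $x_1,\dots,x_k$ independently from $\mu(\cdot\mid W(\vec y))$.

The resulting grid lies in $\Gamma$, and all its transversals have the same exchangeable law $Q$. One of them is always bad, so $Q(\text{bad})\ge1/k!$.

For $1\le i\le k$, the marginal $Q_i$ of $Q$ on $i$ cells is supported on $\Gamma^i$. Conditioning the labels costs one factor $2/\alpha^k$, and each of the $i$ points costs another. Therefore
$$Q_i\le(2/\alpha^k)^{i+1}\,\Pi^i\le B^i\,r^i,\qquad B=8\alpha^{-2k}.$$
Let $w$ be the density of $Q(\cdot\mid\text{bad})$ with respect to $r^k$. It is symmetric. Its marginal densities $w_i$ have mean 1 and satisfy $w_i\le k!B^i$.

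Let $Z$ be the average of $w$ over all $k$-subsets of the $m$ draws. Then $\mathbb EZ=1$. Two disjoint subsets contribute 1 to $\mathbb EZ^2$. Two subsets sharing $i\ge1$ indices contribute $\mathbb Ew_i^2\le k!B^i$. Two uniformly random $k$-subsets share $i$ indices with probability at most $\binom ki(k/m)^i\le(k^2/m)^i$. Since $k^2B/m\le1/(4k!)$,
$$\mathbb EZ^2\le1+k!\sum_{i\ge1}(k^2B/m)^i\le\tfrac32.$$
Thus $\mathbb P[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge2/3$, and $Z>0$ implies that a bad subtuple is present. ∎

**Proof of Theorem 3.**

*Step 1: a nearly independent block.* For $0\le t<N$, let
$$a_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V_{t+1}\mid H,V_1,\dots,V_t)\,\|\,\Pi\big).$$
These numbers are nonnegative. They are nondecreasing by exchangeability and convexity of KL. The chain rule gives $\sum_ta_t\le NL$, so $a_t\le2L$ for $t\le N/2$. Among the first $\lfloor N/(2m)\rfloor$ blocks of length $m$, one therefore starts at an index $t$ with
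$$t+m\le N/2,\qquad a_{t+m}-a_t\le8mL/N.$$
Let $T=(H,V_1,\dots,V_t)$, and let $r$ be the conditional law of $V_{t+1}$ given $T$. Every later cell has the same conditional law. By the chain rule,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V_{t+1},\dots,V_{t+m}\mid T)\,\|\,r^m\big)=\sum_{i=0}^{m-1}(a_{t+i}-a_t)\le\frac{8m^2L}N\le\frac1{128}.$$
By the inequalities of Pinsker and Jensen, the expected total variation distance is at most $1/16$. By exchangeability, this block is $H$-good with probability at least $15/16$. Hence
$$\mathbb E\,r^m(\text{not }H\text{-good})\le\tfrac18,\qquad \mathbb E\,\mathrm{KL}(r\|\Pi)=a_t\le2L.$$
Two applications of Markov's inequality give a value of $T$, with $H=h$ say, for which
$$r^m(\text{not }h\text{-good})<\tfrac12,\qquad \mathrm{KL}(r\|\Pi)\le4L.\tag{5}$$

*Step 2: a dense set of cells.* Let $\Gamma_0=\{z:r(z)\ge\Pi(z)/2\}$. Then $r(\Gamma_0)\ge\frac12$. Data processing gives
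$$4L\ge\tfrac12\log\big(1/\Pi(\Gamma_0)\big)-\log2,$$
so $\Pi(\Gamma_0)\ge e^{-10L}$. Some monochromatic $\Gamma\subseteq\Gamma_0$ therefore has $\Pi(\Gamma)\ge e^{-11L}$.

*Step 3: the grid.* Suppose every $k\times k$ grid in $\Gamma$ has a transversal that is not $h$-good. Apply Lemma 6 with $\alpha=e^{-11L}$. Since goodness passes to subtuples, it gives $r^m(\text{not }h\text{-good})\ge2/3$. This contradicts (5). ∎

**Proof of Corollary 1.** Assume $\mathcal P$ is nonempty, and write $|\mathcal P|=(\gamma n)^n$ with $\gamma\le1$. Let $V$ list the cells of a uniformly random member of $\mathcal P$ in uniformly random order. For uniform $\Pi$,
$$\mathrm{KL}(\mathrm{law}(V)\|\Pi^n)=\log\frac{n^{2n}}{n!\,|\mathcal P|}\le nL,\qquad L=\log(e/\gamma).$$
Call a tuple good if it consists of distinct cells of one member of $\mathcal P$. Use a constant $H$ and one color. By hypothesis, no $k\times k$ grid has only good transversals. Theorem 3 then forces $n<1024m^2L\le(ek/\gamma)^{Ck}$. Solving for $\gamma$ gives the claim. ∎

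### C.2 A Net from the Two VC Dimensions

For a distribution $\omega$ on triples, let $\rho_\omega(f,f')=\omega\{\chi_f\ne\chi_{f'}\}$. Write $\rho=\rho_{\nu\otimes\mu\otimes\mu}$.

**Lemma 7.** *Suppose $d_{\rm pt},d_{\rm lab}\le d$ and $\delta\in(0,1)$. Let $a=\lceil Cd/\delta^2\rceil$.*

*(a) Form $\omega$ from $\nu\otimes\mu\otimes\mu$ by replacing any of the factors with independent empirical measures, each based on at least $a$ draws. Then $\mathbb E\sup_{f,f'}|\rho_\omega-\rho|\le\delta$.*

*(b) There is a set $\mathcal N\subseteq\mathcal F$ with $\log|\mathcal N|\le2a^3$ such that every $f\in\mathcal F$ has some $h\in\mathcal N$ with $\rho(f,h)\le\delta$.*

*Proof.* Fix two of the three coordinates. The slices of $\{\chi_f=1\}$ and of $\{\chi_f=0\}$ then form families of VC dimension at most $d$. The set $\{\chi_f\neq\chi_{f'}\}$ is a Boolean combination of four such sets. By Sauer's lemma, its slices have VC dimension at most $Cd$.

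Replace the factors one at a time. At each step, condition on the other two factors, move the supremum inside the average over them, and apply Lemma 2. Each step costs at most $C\sqrt{d/a}$. This proves (a).

For (b), replace all three factors using exactly $a$ draws each, and fix a realization with deviation at most $\delta$. Keep one scorer for each pattern of $\chi_f$ on the resulting $a^3$ triples. There are at most $3^{a^3}$ patterns. ∎

### C.3 Proof of Theorem 4

Put $L=2\log(2/\gamma)$, take $m$ from Theorem 3, and set
$$\delta=\frac{\gamma^4}{192m^2},\qquad N=\lfloor\gamma n/2\rfloor.$$
Suppose the expectation in Definition 1 exceeds $4\gamma$ for some $\Pi=\nu\otimes\mu$. We will show that $d_{\rm mat}\ge k$.

Take $a$ and $\mathcal N$ from Lemma 7. Both $m$ and $1/\delta$ are at most $(k/\gamma)^{Ck}$. So the hypothesis on $n$, with a large enough constant, ensures
$$n\ge a,\qquad n\ge\gamma^{-2}\log|\mathcal N|,\qquad N\ge1+\log|\mathcal N|,\qquad N\ge1024m^2L.$$

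*Step 1: many exceptional cells.* For each sample $z_t=(y_t,x_t)$, $t\le n$, choose $f\in\mathcal F$ in such a way that the expected average of $u_f(z_t)-\frac12$ exceeds $4\gamma$. Let $H\in\mathcal N$ be a representative of $f$.

By Lemma 1 and Hoeffding's maximal inequality, the expected average of $u_H(z_t)-\frac12$ is at most $\sqrt{\log|\mathcal N|/(2n)}\le\gamma$. Define
$$I=\{t:u_f(z_t)-u_H(z_t)\ge\gamma\}.$$
The average of $u_f(z_t)-u_H(z_t)$ is at most $\gamma+|I|/n$, and its expectation is at least $3\gamma$. Hence $\mathbb E|I|\ge2\gamma n$, and so $\mathbb P[|I|\ge\gamma n]\ge\gamma$.

*Step 2: few exceptional mixed cells.* The empirical measures $\hat\nu$ of the $y_t$ and $\hat\mu$ of the $x_t$ are independent, since $\Pi$ is a product. By Lemma 7(a), the variable $\zeta=\sup|\rho_{\hat\nu\otimes\hat\mu\otimes\mu}-\rho|$ has mean at most $\delta$. Therefore the event
$$E=\{|I|\ge\gamma n,\ \zeta\le2\delta/\gamma\}$$
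has probability at least $\gamma/2$. On $E$,
$$\frac1{n^2}\sum_{s,t}|u_f-u_H|(y_s,x_t)\le\rho_{\hat\nu\otimes\hat\mu\otimes\mu}(f,H)\le\delta+\zeta\le\frac{3\delta}\gamma.$$
So at most $6\delta n^2/\gamma^2$ pairs $(s,t)$ satisfy $(u_f-u_H)(y_s,x_t)>\gamma/2$.

*Step 3: an exchangeable sequence.* Condition on $E$ from now on. Choose $N$ distinct indices from $I$ uniformly, in random order, and let $V$ list their cells. This sequence is exchangeable given $H$.

There are at most $n^N$ tuples of indices. Given the sample, each is chosen with probability at most $(\gamma n/2)^{-N}$. Hence
$$\mathbb P[H=h,\,V=v\mid E]\le(2/\gamma)^{N+1}\,\Pi^N(v).$$
The entropy of $H$ is at most $\log|\mathcal N|$, so
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V\mid H)\,\|\,\Pi^N\big)\le(N+1)\log(2/\gamma)+\log|\mathcal N|\le NL.$$

Call a tuple $((y_s,x_s))_s$ *$h$-good* if some $f'\in\mathcal F$ satisfies
$$(u_{f'}-u_h)(y_s,x_s)\ge\gamma\ \text{ for all }s,\qquad (u_{f'}-u_h)(y_s,x_t)\le\gamma/2\ \text{ for all }s\ne t.\tag{6}$$
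This property is preserved by reordering and by taking subtuples.

Given the sample, any two of the chosen indices are uniform over $|I|(|I|-1)\ge\gamma^2n^2/2$ ordered pairs. By Step 2 and a union bound, $(V_1,\dots,V_m)$ fails to be $H$-good with probability at most $12m^2\delta/\gamma^4=1/16$.

*Step 4: all matchings are realized.* For each $h$, color the cell $z$ by $\lfloor2u_h(z)/\gamma\rfloor$. This uses at most $2/\gamma+1\le e^L$ colors. Theorem 3 gives $h$ and a monochromatic $k\times k$ grid whose transversals are all $h$-good.

The labels of this grid are distinct, and so are its points. Otherwise a single cell would have to satisfy both inequalities in (6).

Let $f'$ witness (6) for the transversal $\pi$. For $j\ne\pi(i)$,
$$u_{f'}(y_i,x_{\pi(i)})\ \ge\ u_h(y_i,x_{\pi(i)})+\gamma\ >\ u_h(y_i,x_j)+\frac\gamma2\ \ge\ u_{f'}(y_i,x_j).$$
For a fixed label, rank is a nondecreasing function of score. Hence $f'(y_i,x_{\pi(i)})>f'(y_i,x_j)$. This shows $d_{\rm mat}\ge k$, a contradiction, and so $\mathfrak S_n\le4\gamma$.

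Solving for $\gamma$ gives $\mathfrak S_n\le4k(d^3/n)^{1/(Ck)}$. This bound is trivial when the resulting $\gamma$ exceeds $\frac12$. Theorem 2 now gives the bound on $\Delta_n$. ∎

## Appendix D: Lower Bounds

### D.1 Hidden Permutations

**Lemma 8.** *Fix $K\ge2$ distinct labels $y_1,\dots,y_K$, and points $x_1,\dots,x_K$ that need not be distinct. For a uniform permutation $\pi$, let $A_\pi$ be the AUC with uniform weights and $P_{y_i}=\delta_{x_{\pi(i)}}$. Then*
$$\Delta_n^M\ge\mathbb E_\pi\sup_fA_\pi(f)-\frac12-\frac nK.$$

*Proof.* We may assume that the right side is positive, so $n<K$. The distribution $\mu=\frac1K\sum_j\delta_{x_j}$ does not depend on $\pi$.

Reveal $\pi(i)$ for each of the $t\le n$ classes seen in training. For an unseen class, $\pi(i)$ is uniform over the $K-t$ remaining indices, independently of the learner's output $g$. By Lemma 1, the expected rank of its cell is at most $\frac12+\frac t{2K}$. So the conditional mean of $A_\pi(g)$ is at most
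$$\frac tK+\Big(1-\frac tK\Big)\Big(\frac12+\frac t{2K}\Big)\le\frac12+\frac nK.$$
By (1), passing from $A$ to $M$ multiplies the excess risk by a factor of at least 1. ∎

### D.2 Proof of Theorem 5

**Proof of (a).** Since $d_{\rm pt}\ge2$, Lemma 3 applies. It gives a point mass $\nu$ for which the expectation in Definition 1 is at least $c$. The last sentence of Appendix B.1 completes the proof.

**Proof of (b).** Use $K$ shattered labels, with $K/2$ copies of $x$ and $K/2$ copies of $x'$. Given $\pi$, choose $f$ so that $f(y,x)>f(y,x')$ holds exactly for the labels assigned to $x$. Their cells have rank $\frac34$, and the other cells have rank at least $\frac12$. So $A_\pi(f)\ge\frac58$, and Lemma 8 applies.

**Proof of (c).** On a configuration witnessing $d_{\rm mat}\ge K$, every $\pi$ has a scorer with $A_\pi(f)=1-\frac1{2K}$. Apply Lemma 8.

**Proof of (d).** We first bound the dimensions of $\mathcal F_G$.

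- A member lifts at most one point for each label, so $d_{\rm pt}\le2$.
- A member lifts each point for at most one label, so $d_{\rm lab}\le1$.
- For $k\ge2$, a configuration witnessing $d_{\rm mat}\ge k$ is a complete $k\times k$ subgraph of $G$.

Let $k=q+1$. We use the standard deletion construction [28]. Take a random $K\times K$ bipartite graph with edge probability $p=K^{-2/(k+1)}$. The expected number of complete $k\times k$ subgraphs is at most $K^{2k}p^{k^2}/4=pK^2/4$. Deleting an edge from each shows that some graph $G_K$ has no such subgraph and has density at least $3p/4$.

Let $G$ be the disjoint union of the graphs $G_K$ over $K\ge2$. Then $\mathcal F_G$ has $d_{\rm mat}\le q$.

Apply Lemma 8 to the block $G_K$. Given $\pi$, use the matching formed by those cells of $\pi$ that are edges. These cells have rank $1-\frac1{2K}$, and the remaining cells of $\pi$ have rank $\frac12$. Thus
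$$\Delta_n^M\ge\frac{3p}{4}\cdot\frac12\Big(1-\frac1K\Big)-\frac nK\ge\frac{3p}{16}-\frac nK.$$
For $K=\lceil(16n)^{(q+2)/q}\rceil$, we have $n/K\le p/16$ and $p\ge\frac12(16n)^{-2/q}$. The claim follows. ∎

### D.3 Proof of Proposition 1

Let $\mathcal Y$ be a disjoint union of blocks, one of size $2b$ for each $b\ge1$. Let $\mathcal X=\mathcal Y\cup\{*\}$. The class consists of the scorers $f_T(y,x)=\mathbf 1[x=y\in T]$, where $T$ is exactly half of a block. It is contained in $\mathcal F_G$ for a graph $G$ that is itself a matching. Its three dimensions are therefore at most 2, and $\Delta_n\to0$ by Theorem 4.

Take the $2b$ labels of one block, and a uniformly random half $T$ of it. Let $P_y=\delta_y$ for $y\in T$, and $P_y=\delta_*$ otherwise. With uniform weights, every member of the class satisfies
$$A(f_{T'})=\frac12+\frac{|T\cap T'|}{2b}\Big(\frac12-\frac1{4b}\Big).$$
Let $b>n$. After $n$ examples, each unseen label belongs to $T$ with conditional probability at most $b/(2b-n)$. A learner that outputs $f_{T'}$ therefore has
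$$\mathbb E|T\cap T'|\le n+\frac{b^2}{2b-n}.$$
Its expected excess risk relative to $f_T$ is at least $\frac18-o(1)$ as $b\to\infty$. By (1), the same holds for $M$. ∎
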